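# The Mod-2 Rank of a Bounded System Is at Most 3 + ε Times Its Chvátal Rank, up to an Additive Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentile, Ventura and Weismantel proved that repeated generation of mod-2 cuts produces the integer hull of every linear system that contains lower and upper bounds on its variables. We show that restricting to these cuts costs only a constant factor in the number of rounds, apart from an additive polynomial term. If such a system has $n$ variables, integer data of absolute value at most $\Delta$ and Chvátal rank $r$, then $(3+\varepsilon)r+\mathrm{poly}(n,\log\Delta,1/\varepsilon)$ rounds suffice. The same bound holds for a closure that combines only four rows at a time, one round of which can be computed in polynomial time. The factor cannot be lowered below 2, and the additive term cannot be omitted. The bound persists when Chvátal–Gomory cuts are replaced by arbitrary valid cuts that have integer normals and are violated by at most one. In that form the factor 3 is optimal.

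*Key words:* Integer Programming, Mod-2 Cuts, Chvátal Rank, Integrality Gap.

## 1. Introduction

Let $\mathcal P$ be a rational polytope and let $\mathcal P_I$ be the convex hull of its integer points. A round of Chvátal–Gomory cuts adds the inequality $a^Tx\le\lfloor\beta\rfloor$ for every $a\in\mathbb Z^n$ and $\beta\in\mathbb R$ such that $a^Tx\le\beta$ holds on the current polytope. The resulting polytopes $\mathcal P=\mathcal P^0\supseteq\mathcal P^1\supseteq\cdots$ reach $\mathcal P_I$ after finitely many rounds [7]. This number of rounds, the *Chvátal rank*, can be exponential in the encoding length already in the plane.

Even one round is intractable [11], which makes simpler families of cuts attractive. A prominent family consists of the mod-2 cuts of [6], whose multipliers are $0$ and $\frac12$. Their first closure is studied further in [3, 4]. Gentile, Ventura and Weismantel [14] asked whether a weaker and more tractable closure can replace the full one. They proved that iterated mod-2 cuts reach $\mathcal P_I$ when the system contains bounds on all variables. They gave no estimate for the number of rounds, and expected it to be much larger than the Chvátal rank.

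Their proof rebuilds the Chvátal–Gomory cuts one at a time. So does the earlier result of Buss and Clote [5] that division by 2 polynomially simulates general cutting-plane proofs. A single cut with data of size $\Delta$ can require $\log_2\Delta$ rounds of mod-2 cuts (Example 4.2). Adding up such costs multiplies the rank by a factor that grows with the data. We show that this loss can be confined to an additive term, so that the multiplicative factor is an absolute constant.

We identify an inequality $a^Tx\le\beta$, where $a\in\mathbb Z^n$ and $\beta\in\mathbb Z$, with the affine function $f(x)=\beta-a^Tx$, and call $f$ a *row*. Its norm is $\|f\|=\max\{|\beta|,\|a\|_\infty\}$.

**Definition 1.1.** *A* system *is a finite list $S$ of rows that includes the* bounds *$x_i$ and $v_i-x_i$, with $v_i\ge0$, for $i=1,\dots,n$. We put $\mathcal P(S)=\{x\in\mathbb R^n: g(x)\ge0\text{ for all }g\in S\}$ and write $\mathcal P_I$ for its integer hull.*

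*(i) Let $S^{(0)}=S$. The* mod-2 closure *$S^{(t+1)}$ is obtained from $S^{(t)}$ by appending the row $f$ once for every sublist whose sum is $2f$ or $2f+1$. As in [14], copies of a row are kept.*

*(ii) Let $S^{[0]}=S\cup\{0,1\}$. The* four-row closure *$S^{[t+1]}$ is the set of all rows $f$ such that $g_1+g_2+g_3+g_4\in\{2f,2f+1\}$ for some $g_1,\dots,g_4\in S^{[t]}$, not necessarily distinct.*

All these rows are nonnegative on $\mathcal P_I$. The least $t$ with $\mathcal P(S^{(t)})=\mathcal P_I$ is the *mod-2 rank* of $S$. The four-row closure of $m$ rows has $O(m^4)$ rows and can be written down in polynomial time.

Throughout, $\mathrm{poly}$ denotes a fixed polynomial, not always the same one, and all implied constants are absolute. Our main result is the following.

**Theorem.** *Let $S$ be a system whose rows have norm at most $\Delta$, where $\Delta\ge2$. Let $r$ be the Chvátal rank of $\mathcal P(S)$, and let $0<\varepsilon\le1$. Then $\mathcal P(S^{(t)})=\mathcal P(S^{[t]})=\mathcal P_I$ for all*
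$$t\ \ge\ (3+\varepsilon)\,r+\mathrm{poly}(n,\log\Delta,1/\varepsilon).$$

Theorem 4.1 gives the bound for each inequality separately, and for a wider class of cuts than those of Chvátal and Gomory.

The proof has two parts. The first shows that a valid row violated by at most $\gamma$ is derived in $(3+\varepsilon)\gamma$ rounds plus a polynomial term. The classical estimate of this kind, for all Chvátal–Gomory cuts, does not depend on the size of the data but has a factor $n^{O(n)}$ in front of $\gamma$; see [8, 9, 12]. The second part is a linear speed-up theorem: if all valid cuts violated by at most $T$ are added at once, then about $r/T$ such steps, plus a polynomial number, do the work of $r$ ordinary rounds.

The potential function of the first part is borrowed from online linear optimization [1], and we combine it with a transference theorem of Håstad [15]. Ellipsoids without integer points, defined by a local norm, also appear in the recent polynomial bound on split rank by Bhardwaj and Narayanan [2]. The second part uses simultaneous Diophantine approximation in the spirit of [13].

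The two parts occupy Sections 2 and 3. They are combined in Section 4, which also contains the lower bounds.

## 2. Properties of the four-row closure

We first check that it is enough to work with the four-row closure. The copying argument at the end of the proof is that of [14, Lemma 2.1].

**Lemma 2.1.** *Let the rows of $S$ have norm at most $\Delta$, where $\Delta\geq 2$. There is $t_0=O(\log(n\Delta))$ such that $\mathcal P(S^{(t+t_0)})\subseteq\mathcal P(S^{[t]})$ for all $t$.*

*Proof:* Let $\mathcal M$ be the set of nonnegative integer combinations of the bounds and the constant $1$. Call a row $f$ *covered* in $S^{(\tau)}$ if either $f\in\mathcal M$, or $f-g\in\mathcal M$ for a row $g$ that has five copies in $S^{(\tau)}$ outside the $2n$ positions of the bounds. Covered rows are nonnegative on $\mathcal P(S^{(\tau)})$.

Suppose that $f_1,\dots,f_4$ are covered in $S^{(\tau)}$ and that $\sum f_j=2f+e$ with $e\in\{0,1\}$. We show that $f$ is covered in $S^{(\tau+1)}$. Write $f_j=g_j+m_j$ with $m_j\in\mathcal M$, omitting $g_j$ when $f_j\in\mathcal M$. Next write $\sum m_j=2m+m'+e'$, where $m\in\mathcal M$, $m'$ is a sum of distinct bounds, and $e'\in\{0,1\}$. Then
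$$\sum g_j+m'=2(f-m)+e-e'.$$
This sum yields the mod-2 cut $g=f-m$ or $g=f-m-1$, so $f-g\in\mathcal M$. If some $g_j$ is present, the copies can be chosen in at least five ways, which gives five copies of $g$. Otherwise $m'$ and $g$ are nonnegative constants, and $f\in\mathcal M$.

It remains to cover each $g\in S$ other than the bounds within $O(\log(n\Delta))$ rounds. Let $J$ index the variables with an odd coefficient in $g$, and write $g+\sum_Jx_i=2h+e$ with $e\in\{0,1\}$. Then $S^{(2)}$ contains $h$ twice. From $g+h+h+\sum_J(v_i-x_i)$ we get a row $g+k$ of $S^{(3)}$ with $-1\le k\le n\Delta$. Combining $g$ with $g+k$ gives $g+\lfloor k/2\rfloor$. After $O(\log(n\Delta))$ rounds we obtain $g$ or $g-1$ as a cut, and every later round adds a copy of it. □

Let $d_S(f)$ be the least $t$ with $f\in S^{[t]}$. The sets $S^{[t]}$ increase with $t$, and the following rules are immediate.

* **(R1)** A sum of $k$ rows of $S^{[t]}$ belongs to $S^{[t+\lceil\log_2k\rceil]}$.
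* **(R2)** If $2^jf+2^j-1\in S^{[t]}$ for a row $f$, then $f\in S^{[t+j]}$.
* **(R3)** If $f,w$ are rows and both $f+w$ and $f+1-w$ belong to $S^{[t]}$, then $f\in S^{[t+1]}$.
* **(R4)** If a system $S'$ is contained in $S^{[t]}$, then $d_S(f)\le t+d_{S'}(f)$.

In the rest of this section, $B\ge2$ is an integer that bounds the norms of $f$ and of all rows of $S$.

**Lemma 2.2.** *If $f\ge0$ on $\mathcal P(S)$, then $d_S(f)=O(n\log(nB))$.*

*Proof:* By Farkas' lemma, $f$ is a nonnegative combination of rows of $S\cup\{1\}$. This is also true if $\mathcal P(S)=\emptyset$, because $-1$, $1$ and the bounds generate all affine functions. By Carathéodory's theorem and Cramer's rule, $f=\sum\lambda_jg_j$ with at most $n+1$ terms and $0\le\lambda_j\le((n+1)B)^{n+1}$.

Take the least $i$ with $2^i>(n+1)B(1+nB)$. The row $h=2^if-\sum\lfloor2^i\lambda_j\rfloor g_j$ has norm at most $(n+1)B$. Hence $h+2^i-1$ is a sum of $(nB)^{O(1)}$ bounds and constants $1$. It follows that $2^if+2^i-1$ is a sum of $(nB)^{O(n)}$ rows of $S^{[0]}$. Apply (R1) and (R2). □

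Read backwards, (R3) replaces a target $f$ by the two targets $f+w$ and $f+1-w$. At a point where $\frac13\le w\le\frac23$, both exceed $f$ by at least $\frac13$. The next lemma provides such a $w$ that also varies slowly near the point.

**Lemma 2.3.** *There is an absolute constant $c_0$ with the following property. Let $E\subseteq\mathbb R^n$ be an ellipsoid centered at $0$, and suppose that $x+E$ contains no integer point. Then some row $w$ satisfies $\frac13\le w(x)\le\frac23$ and $|\nabla w^T\xi|\le c_0n^2$ for all $\xi\in E$.*

*Proof:* Håstad [15] proved that, for a full-rank lattice $L$ in Euclidean $n$-space and $x\notin L$, some nonzero $u$ in the dual lattice satisfies
$$\operatorname{dist}(u^Tx,\mathbb Z)\ge|u|\operatorname{dist}(x,L)/(c_0n^2).$$
Apply this to $\mathbb Z^n$ and the norm with unit ball $E$. We obtain $u\in\mathbb Z^n\setminus\{0\}$ such that $\sigma=\operatorname{dist}(u^Tx,\mathbb Z)$ satisfies $\max_{\xi\in E}|u^T\xi|\le c_0n^2\sigma$. For $k=\lceil1/(3\sigma)\rceil$ we have $\frac13\le k\sigma\le\frac23$. Let $w$ have gradient $ku$ and a suitable integer constant term. □

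To turn progress at one point into progress on the whole polytope, we use the universal barrier [18, Theorem 2.5.1]. Every convex body $C\subseteq\mathbb R^{n+1}$ carries a smooth convex function $F$ on its interior that has positive definite Hessian and tends to infinity at the boundary, with the following properties [17, Theorems 4.1.5, 4.1.7 and 4.2.4]. Here $1\le\nu=O(n)$, $y$ is any interior point, and $\|\xi\|_y=(\xi^T\nabla^2F(y)\xi)^{1/2}$.

* **(B1)** If $\|\xi\|_y\le1$, then $y+\xi\in C$.
* **(B2)** For interior $y'$ and $\tau=\|y'-y\|_y$, we have $F(y')\ge F(y)+\nabla F(y)^T(y'-y)+\tau-\ln(1+\tau)$.
* **(B3)** $\nabla F(y)^T(y'-y)\le\nu$ for all $y'\in C$.

**Lemma 2.4.** *There is $p=\mathrm{poly}(n,\log B)$ with the following property. Suppose that $f\ge0$ on $\mathcal P_I$ and $f\ge-\gamma$ on $\mathcal P(S)$, where $\gamma\in\{0,\dots,B\}$. Then $d_S(f+L)\le3\gamma+p$ for some integer $L$ with $0\le L\le p\sqrt\gamma$.*

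*Proof:* By Lemma 2.2 we may assume that $\gamma\ge1$ and that $\mathcal P=\mathcal P(S)$ is nonempty. Let $\mathbb B$ be the Euclidean unit ball and put $\rho=1/(4nB)$. Every row of $S$ is at least $-\frac12$ on $\mathcal P+2\rho\mathbb B$. Therefore every integer point of that set lies in $\mathcal P$. Define
$$C=\operatorname{conv}\Big(\big((\mathcal P+\rho\mathbb B)\times[1,2]\big)\cup\big(\mathcal P_I\times\{0\}\big)\Big).$$
This convex body has diameter at most $D=3nB$. Let $F$ be its barrier, normalized to have minimum value $0$, attained at $y_0$.

If $y\in(\mathcal P+\frac\rho2\mathbb B)\times\{\frac32\}$, then $y'=y+\frac\rho{2D}(y-y_0)$ lies in $C$. By (B3), the derivative of $\tau\mapsto F(y_0+\tau(y'-y_0))$ is at most $\nu/(1-\tau)$. Integration gives
$$F(y)\le M:=\nu\ln(1+2D/\rho).\tag{1}$$

Put $G=2c_0n^2+1$ and $\mu=2G\sqrt\gamma$. For a row $h$ and $s\in\{0,\dots,3\gamma\}$, let
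$$\Phi(h,s)=\min_{(x,\lambda)\in\operatorname{int}C}\Big(h(x)+\frac{s\lambda}3+\mu F(x,\lambda)\Big),\qquad L_s=\mu M+\sum_{j=1}^s\Big(\frac{5\mu\nu}j+\frac{G^2}\mu\Big).$$
Call $h$ *$s$-good* if $\Phi(h,s)\ge L_s$.

*Claim.* Suppose that $h$ is $s$-good and is negative somewhere on $\mathcal P$. Then $s\ge1$. Moreover, either $h$ is $(s-1)$-good, or there is a row $w$ such that $h+w$ and $h+1-w$ are both $(s-1)$-good and have norm $(nB)^{O(1)}$.

By (1), $h\ge-s/2$ on $\mathcal P+\frac\rho2\mathbb B$. Since $h$ is negative at a point of $\mathcal P$, it follows that $s\ge1$, that $|\nabla h|\le s/\rho$, and that $\|h\|=(nB)^{O(1)}$.

Write $\psi(x',\lambda')=h(x')+s\lambda'/3$, and let $y=(x,\lambda)$ attain $\Phi(h,s)$. Then $\nabla\psi=-\mu\nabla F(y)$, so (B3) gives
$$\psi(y)-\psi(y')\le\mu\nu\qquad\text{for all }y'\in C.\tag{2}$$
Let $\chi$ be an affine function with $|\nabla\chi^T\xi|\le G\|\xi\|_y$ for all $\xi$. By (B2),
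$$\min(\psi+\chi+\mu F)\ \ge\ \Phi(h,s)+\chi(y)+\min_{\tau\ge0}\big(\mu\tau-\mu\ln(1+\tau)-G\tau\big)\ \ge\ \Phi(h,s)+\chi(y)-\frac{G^2}\mu.\tag{3}$$
Indeed, the last minimum equals $\mu(\sigma+\ln(1-\sigma))$ with $\sigma=G/\mu\le\frac12$, and this is at least $-\mu\sigma^2$. Note also that, by (B1), the last coordinate of any $\xi$ has absolute value at most $\|\xi\|_y$.

Let $E_0$ be the projection of $\{\xi:\|\xi\|_y\le\frac12\}$ onto $\mathbb R^n$. Let $E$ be the ellipsoid whose squared support function is the sum of those of $E_0$ and $\frac\rho s\mathbb B$. Then
$$E_0\cup\tfrac\rho s\mathbb B\ \subseteq\ E\ \subseteq\ E_0+\tfrac\rho s\mathbb B.$$

*Case 1: $x+E$ contains no integer point.* Take $w$ from Lemma 2.3. Since $E\supseteq\frac\rho s\mathbb B$, we have $\|w\|=(nB)^{O(1)}$. Since $E\supseteq E_0$, inequality (3) applies to both functions
$$\chi(x',\lambda')=w(x')-\lambda'/3\qquad\text{and}\qquad\chi(x',\lambda')=1-w(x')-\lambda'/3.$$
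The point $(x,1)$ lies in $C$, so (2) gives $s(\lambda-1)/3\le\mu\nu$. Thus $\chi(y)\ge(1-\lambda)/3\ge-\mu\nu/s$ for both choices. By (3), the rows $h+w$ and $h+1-w$ are $(s-1)$-good.

*Case 2: $x+E$ contains an integer point $z$.* There is $\bar y=(\bar x,\bar\lambda)$ with $\|\bar y-y\|_y\le\frac12$ and $|z-\bar x|\le\rho/s$. Hence $z\in\mathcal P+2\rho\mathbb B$, and so $(z,0)\in C$. Also $|h(z)-h(\bar x)|\le1$.

Adding (2) for $y'=2y-\bar y$ and for $y'=(z,0)$ gives $\psi(\bar y)-\psi(z,0)\le2\mu\nu$. Therefore $s\bar\lambda/3\le2\mu\nu+1$. By (B1) we have $2\bar y-y\in C$, whence $\lambda\le2\bar\lambda$. It follows that $\lambda/3\le5\mu\nu/s$. Now (3), with $\chi(x',\lambda')=-\lambda'/3$, shows that $h$ is $(s-1)$-good. This proves the claim.

Put $L=\lceil L_{3\gamma}\rceil+1$, so that $L\le\sqrt\gamma\,\mathrm{poly}(n,\log B)$. The function $f(x)+1+\gamma\lambda$ is nonnegative on the two sets that span $C$. Hence $f+L$ is $3\gamma$-good.

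Fix $B'=(nB)^{O(1)}$ that bounds $B$, $\|f+L\|$ and the norms in the claim. Let $t_1$ be the bound of Lemma 2.2 for $B'$. By the claim, (R3) and induction on $s$, every $s$-good row $h$ of norm at most $B'$ satisfies $d_S(h)\le s+t_1$. In particular, $d_S(f+L)\le3\gamma+t_1$. □

We now remove the error term $L$.

**Lemma 2.5.** *Let $0<\delta\le1$ and $\gamma\geq 0$. If $f\ge0$ on $\mathcal P_I$ and $f\ge-\gamma$ on $\mathcal P(S)$, then*
$$d_S(f)\le3(1+\delta)\gamma+\mathrm{poly}(n,\log B)/\delta.$$

*Proof:* Since $|f|\le2nB^2$ on $\mathcal P(S)$, we may assume that $\gamma$ is an integer not exceeding $2nB^2$. Choose $B_1=(nB)^{O(1)}$ so large that $B_1\ge8p^2(B+1)+2nB^2$, where $p\ge2$ is an integer that serves in Lemmas 2.2 and 2.4 for the bound $B_1$. This is possible because $p$ is polynomial in $n$ and $\log B_1$. All rows to which we apply these lemmas will have norm at most $B_1$.

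Apply Lemma 2.4 to the system $S\cup\{2^jf+k\}$ and the row $2^jf$. With (R4), this gives:

$(*)$ *once $2^jf+k$ has been derived, $3k+p$ further rounds derive $2^jf+k'$ for some $0\le k'\le p\sqrt k$.*

By Lemma 2.2, $f+\gamma$ is derived in $p$ rounds. One use of $(*)$ takes $3\gamma+p$ rounds and yields $f+k$ with $k\le p\sqrt\gamma$. While $k>4p^2$, another use takes at most $4k$ rounds and at least halves $k$. After at most $8p\sqrt\gamma$ further rounds we thus have $k\le4p^2$.

Given $2^jf+k$ with $k\le4p^2$, double this row and apply $(*)$. In $O(p^2)$ rounds this yields $2^{j+1}f+k'$ with $k'\le p\sqrt{8p^2}\le4p^2$. Repeat until $2^j>4p^2$. Then add the nonnegative constant $2^j-1-k$ by (R1), and apply (R2).

The total is at most $3\gamma+8p\sqrt\gamma+O(p^2\log p)$, and $8p\sqrt\gamma\le3\delta\gamma+6p^2/\delta$. □

The constant 3 in Lemma 2.5 is best possible, even if all mod-2 cuts are allowed.

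**Example 2.1.** For an integer $k\ge1$, consider the system
$$0\le x_1\le1,\qquad0\le x_2\le k,\qquad x_2\le2kx_1,\qquad x_2\le k(1-x_1).$$
It describes the triangle with vertices $(0,0)$, $(1,0)$ and $(\frac13,\frac{2k}3)$, and $\mathcal P_I=[0,1]\times\{0\}$. Put $z_j=(\frac13,\frac j3)$.

Suppose that $z_j\in\mathcal P(S^{(t)})$ with $j\ge1$, and let $f\in S^{(t+1)}$. The value $f(z_j)$ is a multiple of $\frac13$ and is at least $-\frac12$, so it is at least $-\frac13$. If the coefficient of $x_2$ in $f$ is negative, then $f(z_{j-1})\ge f(z_j)+\frac13\ge0$. Otherwise $f(z_{j-1})\ge f(z_0)\ge0$. Thus $z_{j-1}\in\mathcal P(S^{(t+1)})$. The inequality $x_2\le0$, which is violated by $2k/3$, therefore needs at least $2k$ rounds. □

## 3. Properties of cuts with bounded violation

Applying Lemma 2.5 to each Chvátal–Gomory round would incur the additive term $r$ times. In this section we replace those rounds by a small number of long steps. We write $h_K(a)=\max\{a^Tx:x\in K\}$.

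**Definition 3.1.** *Let $I$ be a polytope with integer vertices.*

*(i) Polytopes $K_0\supseteq\dots\supseteq K_r\supseteq I$ form a* $\theta$-chain *over $I$ if each $K_t$ is obtained from $K_{t-1}$ by adding finitely many* cuts *$\varphi\ge0$. Here each $\varphi$ is affine, has an integer gradient and a real constant term, and satisfies $\varphi\ge-\theta$ on $K_{t-1}$.*

*(ii) For $I\neq\emptyset$, rational polytopes $Q_0\supseteq Q_1\supseteq\dots\supseteq I$ form a* $T$-flow *over $I$ if*
$$h_{Q_{\ell+1}}(a)\le\max\{h_I(a),\ h_{Q_\ell}(a)-T\}\qquad\text{for all }a\in\mathbb Z^n\text{ and }\ell\ge0.\tag{4}$$

The polytopes $\mathcal P^0,\dots,\mathcal P^r$ form a $1$-chain over $\mathcal P_I$, since finitely many cuts describe each closure [19, Theorem 23.1]. For the rest of this section $I$ is nonempty. We begin by constructing a flow with controlled coefficients.

**Lemma 3.1.** *Let $S$ be a system with rows of norm at most $\Delta$ and with $\mathcal P_I\ne\emptyset$, and let $T\ge1$ be an integer. Put $B_\ell=\Delta((n+2)(T+2))^\ell$ and $S_0=S$. Let $S_{\ell+1}$ consist of all rows $f$ of norm at most $B_{\ell+1}$ such that*
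$$f\ge0\text{ on }\mathcal P_I\qquad\text{and}\qquad f\ge-(T+1)\text{ on }\mathcal P(S_\ell).\tag{5}$$
*Then the polytopes $Q_\ell=\mathcal P(S_\ell)$ form a $T$-flow over $\mathcal P_I$.*

*Proof:* Clearly $S_\ell\subseteq S_{\ell+1}$. We show that every row $f$ satisfying (5), whatever its norm, is nonnegative on $Q_{\ell+1}$. Write $f+T+1=\sum\lambda_jg_j$ with at most $n+1$ terms, $\lambda_j\ge0$ and $g_j\in S_\ell\cup\{1\}$.

If $\lambda_j\ge T+2$, then $f-g_j$ also satisfies (5). The second condition is clear. For the first, let $z$ be an integer point of $\mathcal P_I$. Either $g_j(z)=0$, or $g_j(z)\ge1$ and
$$f(z)-g_j(z)+T+1\ge(\lambda_j-1)g_j(z)\ge T+1.$$
In both cases $f(z)-g_j(z)\ge0$. Repeating this subtraction until all $\lambda_j<T+2$ leaves a row of $S_{\ell+1}$. Hence $f\ge0$ on $Q_{\ell+1}$.

Inequality (4) follows by taking $f=\beta-a^Tx$ with $\beta=\max\{h_{\mathcal P_I}(a),\lfloor h_{Q_\ell}(a)\rfloor-T\}$. □

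Flows restrict to faces, by the rotation argument familiar from Chvátal–Gomory closures [19, Chapter 23].

**Lemma 3.2.** *Let $(Q_\ell)$ be a $T$-flow over $I$. Suppose that $a\in\mathbb Z^n$ satisfies $h_{Q_0}(a)=h_I(a)=\beta$, and put $H=\{x:a^Tx=\beta\}$. Then $(Q_\ell\cap H)$ is a $T$-flow over $I\cap H$.*

*Proof:* Fix $\ell$ and $c\in\mathbb Z^n$. For a large integer $k$, each of the polytopes $K=I,Q_\ell,Q_{\ell+1}$ satisfies $h_K(c+ka)=h_{K\cap H}(c)+k\beta$. Apply (4) to $c+ka$. □

The next lemma shows that, as long as a chain loses little volume, one step of a $T$-flow is worth almost $T/\theta$ steps of the chain, up to a small error. Put $\Gamma=2n(n+1)$.

**Lemma 3.3.** *Let $0<\delta\le\frac13$, $0<\zeta<1$ and $0<\theta\le T$. Let $K_0,\dots,K_j$ be a $\theta$-chain and $(Q_\ell)$ a $T$-flow, both over $I$, with $Q_0\subseteq K_0$. Suppose that $K_0$ has dimension $d\ge1$ and that $\operatorname{vol}_dK_j\ge\frac12\operatorname{vol}_dK_0$. Let $y$ be the centroid of $K_j$. If*
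$$\ell\ge(1+5\delta)\frac{\theta j}T+\Big\lceil\frac\Gamma{\delta^2}\Big\rceil+\frac2\delta\ln\frac\Gamma\zeta,$$
*then every affine function $\varphi$ that is nonnegative on $K_j$ satisfies $\varphi\ge-\zeta\varphi(y)$ on $Q_\ell$.*

*Proof:* We first show that
$$\varphi\ge0\text{ on }K_j\quad\Longrightarrow\quad\varphi\ge-\Gamma\varphi(y)\text{ on }K_0.\tag{6}$$
We may assume that $\varphi$ has slope one on the affine hull of $K_0$. Let $\omega_0$ and $\omega_j$ be the lengths of the intervals $\varphi(K_0)$ and $\varphi(K_j)$. Let $A$ be the largest $(d-1)$-volume of a level set of $\varphi$ in $K_j$. Then $\operatorname{vol}_dK_j\le A\omega_j$, while two cones over this level set show that $\operatorname{vol}_dK_0\ge A\omega_0/d$. Hence $\omega_0\le2d\omega_j$. The classical centroid inequality gives $\varphi(y)\ge\omega_j/(d+1)$. Thus $\omega_0\le\Gamma\varphi(y)$, and (6) follows.

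Put
$$\ell_0=\Big\lceil\frac\Gamma{\delta^2}\Big\rceil,\qquad\alpha=\frac{1+\theta\delta^2/T}{1-\theta\delta/T},\qquad U(t,\ell)=\Gamma\alpha^t(1+\delta)^{\ell_0-\ell}.$$
We prove, by induction on $t+\ell$, that for $0\le t\le j$ and $\ell\ge\ell_0$,
$$\varphi\ge0\text{ on }K_t\quad\Longrightarrow\quad\varphi\ge-U(t,\ell)\varphi(y)\text{ on }Q_\ell.\tag{7}$$
For $t=0$ this holds because $Q_\ell\subseteq K_0$. For $\ell=\ell_0$ it follows from (6).

Let $t\ge1$ and $\ell>\ell_0$, and write $U=U(t,\ell)$. By induction, the conclusion of (7) holds for functions that are nonnegative on $K_{t-1}$. It is preserved by nonnegative combinations. By Farkas' lemma, it therefore suffices to treat a cut $\varphi$ that defines $K_t$.

Put $N=\varphi(y)\geq 0$ and $\gamma_i=\max_{Q_i}(-\varphi)$, and suppose that $\gamma_\ell>UN$. Since $\varphi\ge0$ on $I$, inequality (4) gives $\gamma_i\ge\gamma_{i+1}+T$ for all $i<\ell$. We obtain three estimates.

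* By (6), $\Gamma N\ge\gamma_0\ge\ell_0T$. Hence $N\ge T/\delta^2$.
* By (7) for $(t,\ell-1)$, we have $(1+\delta)UN\ge\gamma_{\ell-1}>UN+T$. Hence $UN>T/\delta$.
* By (7) for $(t-1,\ell)$, applied to $\varphi+\theta$, we have $\gamma_\ell\le\theta+(U/\alpha)(N+\theta)$.

Together they give the contradiction
$$1<\frac{\gamma_\ell}{UN}\le\frac\theta{UN}+\frac{1+\theta/N}\alpha<\frac{\theta\delta}T+\frac{1+\theta\delta^2/T}\alpha=1.$$
This proves (7).

Finally, $\ln\alpha\le(1+3\delta)\theta\delta/T$, $\ln(1+\delta)\ge\delta/(1+\delta)$, and $(1+\delta)(1+3\delta)\le1+5\delta$. So the hypothesis on $\ell$ implies $U(j,\ell)\le\zeta$. □

An approximate containment need not survive when a chain becomes thin or loses dimension. We deal with this by following a single rational point. Whenever it comes close to the boundary, either the flow removes it or we can pass to a face that contains it.

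**Lemma 3.4.** *Let $0<\delta\le\frac13$ and $T\ge2$, and let $D\ge2$ and $q\ge1$ be integers. Let $K_0,\dots,K_r$ be a $1$-chain and $(Q_\ell)$ a $T$-flow, both over $I$, with $Q_0\subseteq K_0$ and $\operatorname{diam}K_0\le D$. Then $Q_\ell\cap\frac1q\mathbb Z^n\subseteq K_r$ for all*
$$\ell\ge(1+8\delta)\,r/T+\mathrm{poly}(n,\log(qD),1/\delta).$$

*Proof:* Let $z\in\frac1q\mathbb Z^n$ lie in $K_0\setminus K_r$. We show that the flow removes $z$ within the stated number of steps. Truncate the chain at its last member containing $z$, and call that member $K_r$. A cut that removes $z$ in the following step provides $c\in\mathbb Z^n$ with
$$h_I(c)<c^Tz\qquad\text{and}\qquad h_{K_r}(c)\le c^Tz+1.$$
Set
$$\Lambda=(8nqD)^n,\qquad\eta=\frac1{8q\Lambda},\qquad m=n\big\lceil1+n\log_{3/2}(D/\eta)\big\rceil,\qquad\kappa=\frac\delta{2m}.$$
Note that $(1+\kappa)^n\le(1+\kappa)^m\le1+\delta\le\frac43$.

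We maintain an index $\ell$, a rational affine space $H\ni z$, a number $\theta$ and a chain, always relabelled $K_0,\dots,K_r$, with the following properties.

* **(a)** $I\cap H$ is a nonempty face of $I$, and $(Q_{\ell+i}\cap H)_{i\ge0}$ is a $T$-flow over it.
* **(b)** $K_0,\dots,K_r$ is a $\theta$-chain over $I\cap H$, with $Q_\ell\cap H\subseteq K_0\subseteq H$ and $\operatorname{diam}K_0\le\theta D$.
* **(c)** $z\in K_r$ and $h_{K_r}(c)\le c^Tz+\theta$.

Initially $\ell=0$, $H=\mathbb R^n$ and $\theta=1$. Since $z\notin I$, property (a) forces $\dim H\ge1$. Balls and volumes below are taken in $H$.

There are two kinds of steps. Each volume step multiplies $\theta$ by $1+\kappa$. We verify at the end that there are at most $m$ of them, so that always $\theta\le1+\delta$.

*Face step.* Suppose that $K_0$ does not contain the ball of radius $2\eta$ about $z$. Then some unit vector $u$ parallel to $H$ satisfies $u^T(x-z)\le2\eta$ on $K_0$. By Dirichlet's approximation theorem, there are $a\in\mathbb Z^n$ and $\lambda\in[1,\Lambda]$ with $|a-\lambda u|\le1/(8qD)$. Since $a^Tu>0$, the function $a^Tx$ is not constant on $H$. Moreover,
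$$a^T(x-z)\le2\eta\Lambda+\frac{2D}{8qD}=\frac1{2q}\qquad\text{for }x\in K_0.$$

Let $\beta=h_{I\cap H}(a)$, an integer. If $\beta<a^Tz$, then (4) gives $z\notin Q_{\ell+1}$, and we stop. Otherwise $0\le\beta-a^Tz\le1/(2q)$, which forces $\beta=a^Tz$. In this case (4) gives $h_{Q_{\ell+1}\cap H}(a)=\beta$. We increase $\ell$ by one, and intersect $H$ and all $K_t$ with the hyperplane $a^Tx=\beta$. By Lemma 3.2, properties (a)–(c) are preserved. The dimension of $H$ drops by one.

*Volume step.* Suppose that $K_0$ contains the ball of radius $2\eta$ about $z$. Let $j$ be the largest index such that $K_j$ contains the ball of radius $\eta$ about $z$ and $\operatorname{vol}K_j\ge\frac12\operatorname{vol}K_0$. An affine function $\varphi$ that is nonnegative on $K_j$ has slope at most $\varphi(z)/\eta$ along $H$. Its value at the centroid of $K_j$ is therefore at most $(1+2D/\eta)\varphi(z)$.

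Apply Lemma 3.3 with $\zeta=\kappa/(1+2D/\eta)$. It gives an index $\ell'$ with
$$\ell'-\ell\le(1+5\delta)\theta j/T+\mathrm{poly}(n,\log(qD),1/\delta)\tag{8}$$
such that every such $\varphi$ satisfies $\varphi\ge-\kappa\varphi(z)$ on $Q_{\ell'}\cap H$. Equivalently,
$$Q_{\ell'}\cap H\subseteq K'_j,\qquad\text{where }K'_t=z+(1+\kappa)(K_t-z).$$
Since $z\in K_t$, we have $K'_t\supseteq K_t$. Thus the $K'_t$ form a $\theta'$-chain over $I\cap H$, with $\theta'=(1+\kappa)\theta<T$, and $h_{K'_r}(c)\le c^Tz+\theta'$.

If $j=r$, then (4) applied to $c$ gives $z\notin Q_{\ell'+1}$, and we stop. If $j<r$, then (4) applied to the cuts defining $K'_{j+1}$ gives $Q_{\ell'+1}\cap H\subseteq K'_{j+1}$. We continue with the index $\ell'+1$, the number $\theta'$ and the chain $K'_{j+1},\dots,K'_r$, which satisfy (a)–(c). By the choice of $j$, either the next step is a face step, or
$$\operatorname{vol}K'_{j+1}\le\tfrac12(1+\kappa)^n\operatorname{vol}K_0\le\tfrac23\operatorname{vol}K_0.$$

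*Counting.* At most $n$ spaces $H$ occur, and there are at most $n$ face steps. At the start of each of the first $m+1$ volume steps we have $\theta\le1+\delta$, so $K_0$ lies between the balls of radii $2\eta$ and $2D$ about $z$. Hence at most $1+n\log_{3/2}(D/\eta)$ of these steps take place in one space $H$. It follows that there are at most $m$ volume steps, and that the process stops.

The indices $j$ of the volume steps add up to at most the original $r$. Summing (8) and using $(1+5\delta)(1+\delta)\le1+8\delta$ gives the result. □

It remains to pass from rational points to inequalities.

**Lemma 3.5.** *Let $\delta,T,D$, the chain and the flow be as in Lemma 3.4, and let $f\neq 0$ be a row that is nonnegative on $K_r$. Then $f\ge0$ on $Q_\ell$ for all*
$$\ell\ge(1+8\delta)\,r/T+\mathrm{poly}(n,\log(D\|f\|),1/\delta).$$

*Proof:* By the flatness theorem [16], there is an absolute constant $c_1$ such that a $d$-dimensional convex body containing no point of a lattice of rank $d$ in its affine hull has lattice width at most $c_1d^2$. Put $\tau=1/(nD\|f\|)$ and $q=\lceil c_1n^2/\tau\rceil+1$. Let $\ell_1$ be the least index allowed by Lemma 3.4 for this $q$. Suppose that $f$ is negative somewhere on $Q_{\ell_1+n+1}$.

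For some $\ell$ with $\ell_1\le\ell\le\ell_1+n$, the polytopes $Q_\ell$ and $Q_{\ell+1}$ have the same affine hull $H$. This space is rational, contains $I$, and has positive dimension.

The polytope $Q_\ell$ has lattice width at least one with respect to $H\cap\mathbb Z^n$. Otherwise, for some $a\in\mathbb Z^n$, the function $a^Tx$ would be nonconstant on $H$ and vary by less than one on $Q_\ell$. It would then be constant on $I$, and hence on $Q_{\ell+1}$ by (4) for $\pm a$. This contradicts the choice of $\ell$.

The row $f$ is nonnegative on $I$ and negative somewhere on $Q_{\ell+1}$. So (4) gives $x\in Q_\ell$ with $f(x)\le-T\le-2$. On the polytope $Q'=x+\tau(Q_\ell-x)\subseteq Q_\ell$ we then have $f\le-1$. Its lattice width with respect to $H\cap\frac1q\mathbb Z^n$ is at least $q\tau>c_1n^2$, so it contains a point $z\in\frac1q\mathbb Z^n$. Lemma 3.4 gives $z\in K_r$, contrary to $f(z)<0$. □

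## 4. Proof of the main theorem

**Theorem 4.1.** *Let $S$ be a system and $f$ a row, all norms being at most $\Delta$, where $\Delta\ge2$. Let $0<\varepsilon\le1$. Suppose that $\mathcal P(S)=K_0,\dots,K_r$ is a $1$-chain over $\mathcal P_I$ and that $f\ge0$ on $K_r$. Then $f\in S^{[t]}$, and $f\ge0$ on $\mathcal P(S^{(t)})$, for all*
$$t\ge(3+\varepsilon)\,r+\mathrm{poly}(n,\log\Delta,1/\varepsilon).$$
*In particular, this holds if $f\ge0$ on the $r$-th Chvátal–Gomory closure of $\mathcal P(S)$.*

*Proof:* By Lemma 2.1 it suffices to bound $d_S(f)$. We may take $\Delta$ to be an integer. Put $\delta=\varepsilon/36$. In this proof, "polynomial" refers to $n$, $\log\Delta$ and $1/\varepsilon$.

If $\mathcal P_I=\emptyset$, then Lemma 2.5 with $\gamma=1$ derives the row $-1$ in polynomially many rounds. Lemma 2.2, applied to $S\cup\{-1\}$, then derives $f$. If $r\ge2n\Delta^2$, then $f\ge-r$ on $\mathcal P(S)$, and Lemma 2.5 gives the result directly. So assume that $\mathcal P_I\ne\emptyset$, $r<2n\Delta^2$ and $f\ne0$.

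Let $p\ge1$ be a polynomial bound on the additive term of Lemma 3.5 for $D=n\Delta$. It does not depend on $r$ or $T$. Choose
$$T=2+\lfloor\delta r/p\rfloor,\qquad\ell=\lceil(1+8\delta)r/T+p\rceil.$$
Then $\ell\le(1+8\delta)r/T+2p$, and therefore
$$\ell\le4p/\delta\qquad\text{and}\qquad\ell T\le(1+10\delta)r+4p.\tag{9}$$

Consider the systems $S_0,\dots,S_\ell$ of Lemma 3.1. Since $\ell$ and $\log T$ are polynomially bounded, so is $\log B_\ell$. By (5) and Lemma 2.5, every $g\in S_{i+1}$ with $i<\ell$ satisfies
$$d_{S_i}(g)\le3(1+\delta)T+p',$$
where $p'$ is polynomial. By Lemma 3.5, $f\ge0$ on $\mathcal P(S_\ell)$. Hence $d_{S_\ell}(f)$ is polynomially bounded, by Lemma 2.2.

Now (R4) and (9) give
$$d_S(f)\le3(1+\delta)\ell T+\ell p'+d_{S_\ell}(f)\le3(1+\delta)(1+10\delta)\,r+\mathrm{poly}(n,\log\Delta,1/\varepsilon).$$
Since $3(1+\delta)(1+10\delta)\le3+36\delta=3+\varepsilon$, the theorem follows. □

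The theorem of the introduction is a consequence. The vertices of $\mathcal P_I$ are integer points of $[0,\Delta]^n$, so $\mathcal P_I$ is described by rows of norm $2^{\mathrm{poly}(n,\log\Delta)}$ [19, Theorem 10.2]. If $\mathcal P_I$ is empty, the row $-1$ describes it. Apply Theorem 4.1 to each of these rows, with $\Delta$ enlarged accordingly.

Two examples show how far the result can be improved.

**Example 4.1.** The system of Example 2.1 has $n=2$, $\Delta=2k$ and mod-2 rank at least $2k$. Lowering the bound on $x_2$ by at most one unit at a time is a $1$-chain that reaches $x_2\le0$ in $\lceil2k/3\rceil$ steps. Letting $k$ grow shows that the factor 3 in Theorem 4.1 is optimal.

The Chvátal rank of this system is at most $k$. Indeed, the rows $2(k-1)x_1-x_2$ and $(k-1)(1-x_1)-x_2$ are at least $-\frac23$ on the triangle, so one round replaces $k$ by $k-1$. Thus no factor below 2 is possible in the comparison with the Chvátal rank. □

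**Example 4.2.** The system $0\le x\le1$, $2^kx\ge1$, with $k\geq 1$, has Chvátal rank one. Let $x\le\frac12$ lie in $\mathcal P(S^{(t)})$, and let $f\in S^{(t+1)}$. Then $f(1)\ge0$ and $f(x)\ge-\frac12$. If $f(0)\ge0$, then $f\ge0$ on $[0,1]$. Otherwise $f(0)\le-1$, and $f(2x)=2f(x)-f(0)\ge0$. So $2x\in\mathcal P(S^{(t+1)})$. The mod-2 rank is therefore at least $k=\log_2\Delta$, and an additive term depending on $\Delta$ is needed. □

The number four in Definition 1.1 cannot be lowered either. With three rows, a system whose variable coefficients lie in $\{0,\pm1\}$ produces only rows of the same kind. It would never produce the facet $2x_0+x_1+\dots+x_5\le2$ of the stable set polytope of the 5-wheel from the edge inequalities and the bounds.

We have not tried to optimize the additive polynomial. It dominates when the Chvátal rank is small, as in the 0/1 cube, where that rank is $O(n^2)$ [10]. There the theorem says only that polynomially many rounds suffice. The theorem also counts rounds and not cuts, so it does not give an efficient algorithm. Finally, the best factor in the comparison with the Chvátal rank lies between 2 and 3, and we leave its exact value open.
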